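\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf A multiplication-rate theorem for\\ division-free data-driven control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a server must multiply in order to learn and regulate an unknown linear system on encrypted data, when it cannot divide. The controller is an exact real arithmetic circuit with unlimited parallelism and free ciphertext refreshing. The plant lies in a compact family of controllable and observable systems and may change at sufficiently separated times. First, we show that regulation, together with boundedness under disturbances of known maximal size, requires on average at least $R^*=\max\{0,\log_2\rho\}$ sequential multiplications per sample, and is possible at every larger rate. Here $\rho$ is the optimal worst-case growth rate of the family under linear feedback. Second, for constant plants and a rate $R>R^*$, the supremum of the exponents $\alpha$ such that small disturbances of size $r$ cause a response $O(r^\alpha)$ is $1-R^*/R$. Third, if $\rho>1$ and the disturbance size is unrestricted, every gain function $\gamma$ with $\gamma(0)=0$ has infinite slope at zero and satisfies $\int_1^\infty r^{-2}\log^+\gamma(r)\,dr=\infty$. For regular $\gamma$, constant plants and unrestricted depth, these conditions are also sufficient. In contrast, one scalar division by the client per arbitrarily long cycle gives a linear gain at any positive rate.
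\end{abstract}

\section{Introduction}

In Control as a Service, the owner of a system sends measurements to a cloud server and receives control inputs in return. The service is most useful when the model is unknown or variable, since the server can then learn the controller from data. The same data reveal how the system is built and operated. Homomorphic encryption protects them by letting the server add and multiply ciphertexts, and the CKKS scheme~\cite{ckks} does so for real numbers.

Learning, however, usually involves division. Least squares inverts a Gram matrix, and adaptive laws normalize by the size of the signals. Alexandru, Tsiamis and Pappas~\cite{atp} met this obstacle in their encrypted online data-driven controller. They reduced each matrix inversion to one scalar division, and assigned that division to the client at every step of data collection. Their design raises a basic question: what can a server achieve with additions and multiplications alone, if the client never divides?

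Approximating the reciprocal by a polynomial does not settle the question. The approximation is valid on a bounded range, and a wider range takes more sequential multiplications. While the server multiplies, the plant it has not yet identified keeps diverging, which widens the range again. In this work, we find the multiplication rate that separates success from failure.

\subsection{Related work}

Much of encrypted control concerns running a given controller, or stabilizing a known plant, for an unlimited time. The tools include integer state matrices~\cite{kim,lee}, input-output histories~\cite{teranishi} and bootstrapping~\cite{schlor}. Closer to our problem,~\cite{atp} learns online with a multiplicative depth that grows by two per sample, and~\cite{adamek} performs encrypted identification by iterative matrix inversion. These works analyze particular algorithms. We are not aware of an earlier matching lower and upper bound on the depth needed for adaptation.

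Our first result has the form of the data-rate theorem~\cite{tatikonda,nair}, with multiplications in place of bits. Algebraic restrictions on adaptive controllers go back to Nussbaum~\cite{nussbaum}, who excluded first-order rational controllers for continuous-time plants with an input gain of unknown sign. When exact normalization is allowed, linear gain bounds are known~\cite{millershahab}.

We build on several established ideas. Bounding depth through degree is classical~\cite{kung}, and approximation theory is used in this way for encrypted comparison in~\cite{compare}. Comparing a smooth controller with its linearization is an argument from robust control~\cite{dahleh}. Our controller alternates probing and control phases, as in~\cite{miller}, and reads its gain from an exciting trajectory, as in the behavioral framework~\cite{willems}. Its normalizer is a scalar form of the accelerated Newton iteration of~\cite{panschreiber}. The logarithmic integral comes from Bernstein's weighted approximation problem~\cite{carleson,koosis}.

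\subsection{Contributions}

We consider output feedback for an arbitrary compact family of minimal plants, with the controller modeled as an exact real arithmetic circuit. Our contributions are the following:
\begin{itemize}
\item Determine the infimum $R^*$ of the multiplication rates that allow regulation and boundedness, under bounded disturbances and sufficiently separated plant changes (Theorem~\ref{thm:rate}).
\item Determine, for constant plants, the optimal exponent of the small-signal gain at every rate above $R^*$ (Theorem~\ref{thm:holder}).
\item Characterize the regular gain functions attainable for constant plants without any disturbance bound, when $R^*>0$ and the depth is unrestricted (Theorem~\ref{thm:global}).
\item Show that periodic divisions by the client remove these three limitations, however rare they are (Proposition~\ref{prop:division}), whereas help on a fixed set of times of density zero leaves $R^*$ unchanged.
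\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dist$ for the corresponding distance to a set, and $\dagger$ for the pseudo-inverse. We set $(x)_+:=\max\{x,0\}$ and $\log^+x:=(\log x)_+$.

\section{Problem formulation}

The client owns the system
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$. The plant $\theta_t=(A_t,B_t,C_t)$ is unknown and belongs to a public set $\Theta$.

\begin{assumption}[Standing]
The set $\Theta$ is nonempty and compact, and each of its elements is controllable and observable.
\end{assumption}

The plant has \emph{dwell time} $T_d$ if any two of its changes are at least $T_d$ periods apart. The \emph{disturbance size} and the \emph{peak} of a run are
\[
r:=\sup_t\max\{\|x_0\|,\|w_t\|,\|v_t\|\},\qquad \mathrm{peak}:=\sup_t\max\{\|x_t\|,\|u_t\|\}.
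\]

\noindent\textbf{Control requirements.} We normalize the known disturbance bound to one and ask for two properties.
\begin{itemize}
\item[(C1)] \emph{Boundedness.} There are finite $\Gamma$ and $T_d$ such that $\mathrm{peak}\le\Gamma$ in every run with $r\le1$ and dwell time $T_d$.
\item[(C2)] \emph{Regulation.} If the plant is constant, $w=v=0$ and $\|x_0\|\le1$, then $x_t\to0$ and $u_t\to0$.
\end{itemize}

\noindent\textbf{Privacy requirements.} The server holds only ciphertexts, so its operations cannot depend on the data. As in~\cite{atp}, it evaluates an arithmetic circuit on real samples.

\begin{definition}\label{def:controller}
A \emph{division-free controller} stores a finite list of real numbers. In period $t$, it appends $y_t$ to the list, executes $R_t\ge0$ layers, and outputs $u_t$ as an affine function of the list. A \emph{layer} appends finitely many products of two affine functions of the values stored before that layer. The integers $R_t$ and all coefficients may depend on $t$ and $\Theta$, but not on the data.
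\end{definition}

Refreshing or bootstrapping a ciphertext preserves its message, so both are free in this model. Probing signals and growing memory are also allowed. Bitwise encryption, nonlinear table look-ups and deliberate modular overflow are outside the model. We discuss rounding errors in Section~\ref{sec:extensions}.

\noindent\textbf{Efficiency requirements.} Parallel hardware can speed up a layer, but successive layers must wait for each other. We therefore measure a controller by its \emph{multiplication rate}
\[
R:=\liminf_{T\to\infty}\frac1T\sum_{t<T}R_t .
\]
Our lower bounds hold for every schedule $(R_t)$. Our constructions at rate $R$ use the \emph{even schedule} $R_t=\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor$, in which any $k$ consecutive periods contain at least $\lfloor Rk\rfloor$ layers.

\section{Limits of division-free control}

\subsection{Growth under linear feedback}

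A \emph{linear law} of horizon $k$ has the form $u_t=\sum_{i\le t}L_{t,i}y_i$ for $t<k$. For a constant plant $\theta$ and $w=v=0$, it gives $x_k=\Phi_k(\theta)x_0$. Define
\begin{equation}\label{eq:rho}
e_k:=\inf_{L}\max_{\theta\in\Theta}\|\Phi_k(\theta)\|,\qquad
\rho:=\inf_{k\ge1}e_k^{1/k},\qquad R^*:=\max\{0,\log_2\rho\}.
\end{equation}
Running one law after another shows that $e_{k+j}\le e_ke_j$, so $\rho=\lim_ke_k^{1/k}$. If $\rho<1$, a periodic linear controller stabilizes the whole family. If $\rho>1$, the worst-case state grows exponentially under every linear controller, and adaptation is unavoidable. The following values are derived in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
In a) and b), let $n=m=p=1$ and $C=1$.
\begin{itemize}
\item[a)] If $B=1$ and $A$ ranges over a compact set, then $\rho$ is the logarithmic capacity of that set. For an interval, this is a quarter of its length.
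\item[b)] If $A\ne0$ is known and $B$ ranges over $[1,\kappa]$, $\kappa>1$, then $\rho=|A|(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\item[c)] If $n\ge2$, $B=C=I$ and $A$ ranges over the ball $\|A-A_0\|\le\omega$, then $\rho=\omega$.
\end{itemize}
\end{proposition}

\subsection{The critical multiplication rate}

\begin{theorem}\label{thm:rate}
\leavevmode
\begin{itemize}
\item[a)] Every division-free controller that satisfies (C1) and (C2) has rate $R\ge R^*$. This remains true if, on a fixed set of periods of density zero, the client may apply arbitrary functions to the stored values.
\item[b)] For every $R>R^*$, there is a division-free controller of rate $R$ that satisfies (C1) and (C2). It needs bounded storage and a bounded number of operations per period.
\end{itemize}
\end{theorem}

The threshold compares two speeds. Near the equilibrium, a polynomial controller acts as a linear one, so a small signal can grow by a factor $\rho$ per period. Each layer can only double the degree, and the degree limits how sensitive a bounded polynomial can be to small signals. Part b) shows that this is the only obstruction. Identification, state estimation and controller synthesis add nothing to the rate.

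\subsection{Trade-off between rate and gain}

A controller has \emph{gain exponent} $\alpha\in(0,1]$ if, for some $\Gamma$, $\mathrm{peak}\le\Gamma r^\alpha$ in every run with a constant plant and $0\le r\le1$.

\begin{theorem}\label{thm:holder}
Let $R^*<R<\infty$.
\begin{itemize}
\item[a)] If a division-free controller of rate $R$ has gain exponent $\alpha$, then $\alpha\le1-R^*/R$.
\item[b)] For every $0<\alpha<1-R^*/R$, there is a division-free controller of rate $R$, with growing storage, that has gain exponent $\alpha$ and satisfies (C1) and (C2).
\end{itemize}
\end{theorem}

For example, take Proposition~\ref{prop:examples}a) with $A\in[-8,8]$. Two sequential multiplications per sample are necessary, and any larger rate suffices. With four per sample, the critical exponent is $1/2$.

\subsection{Disturbances of unknown size}

Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing with $\gamma(0)=0$. A controller \emph{attains} $\gamma$ if, for some $\Gamma$, $\mathrm{peak}\le\Gamma\gamma(r)$ in every run with a constant plant and finite $r$. We call $\gamma$ \emph{regular} if $\log\gamma(r)$ is a convex function of $\log r$ for large $r$.

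\begin{theorem}\label{thm:global}
Let $\rho>1$, and place no restriction on the rate.
\begin{itemize}
\item[a)] If a division-free controller attains $\gamma$, then
\begin{equation}\label{eq:bernstein}
\lim_{r\to0^+}\frac{\gamma(r)}r=\infty\qquad\text{and}\qquad\int_1^\infty\frac{\log^+\gamma(r)}{r^2}\,dr=\infty .
\end{equation}
\item[b)] If $\gamma$ is regular and satisfies~\eqref{eq:bernstein}, then a division-free controller attains it.
\end{itemize}
\end{theorem}

Thus global adaptive control without division is possible, but only with an almost exponential overshoot. For large $r$, the gain $\exp(r/\log r)$ can be attained, while $\exp(r/\log^2r)$ and all polynomial gains cannot.

\subsection{Client-aided division}

\begin{proposition}\label{prop:division}
Let $R>0$. For arbitrarily large $\ell$, the following holds. If once every $\ell$ periods the client returns $\sigma^\dagger$ for one stored scalar $\sigma$, then a controller of rate $R$ satisfies (C2) and $\mathrm{peak}\le\Gamma r$ for all $r$ and all plants with dwell time $T_d$, for some finite $\Gamma$ and $T_d$.
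\end{proposition}

Hence, when $\rho>1$, the client's division in~\cite{atp} provides a capability that no number of multiplications can replace. The lower bounds are proved in Appendix~\ref{app:lower}. The upper bounds use the controller of the next section and are proved in Appendices~\ref{app:upper} and~\ref{app:global}.

\section{Co-design of the division-free controller}\label{sec:design}

Fix $R>R^*$ and $0\le\alpha<1-R^*/R$. The value $\alpha=0$ serves for Theorem~\ref{thm:rate}. Choose $\rho_1>\max\{1,\rho\}$ with $\log_2\rho_1<(1-\alpha)R$. Choose also a linear law of some horizon $\ell_0$ such that $\|\Phi_{\ell_0}(\theta)\|\le\rho_1^{\ell_0}$ on $\Theta$.

The design has two parts. We let this linear law act most of the time, so that even a wrong gain causes growth at a rate close to $\rho_1$. We then normalize every data window gradually, so that large signals are used quickly and small signals later.

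\subsection{The control cycle}

Time is divided into cycles with three phases.
\begin{itemize}
\item[I.] \emph{Probing.} Apply $u=0$ for $n$ periods and stack the measurements in $\eta\in\R^{np}$. Next, apply $2n$ zero inputs. Then, for each input channel in turn, play the $np$ entries of $\eta$ on that channel alone, followed by $2n$ zero inputs. The inputs and outputs of these last $2n+m(np+2n)$ periods form the \emph{window} $\zeta\in\R^D$.
\item[II.] \emph{Linear feedback.} Run the chosen linear law $h$ times, restarting it each time.
\item[III.] \emph{Cancellation.} Apply $u=0$ for $n$ periods and stack the measurements in $\eta'$. Apply $u=0$ for $g:=\lceil1/R\rceil$ more periods. Then play the $n$ blocks of $\hat K\eta'$, where $\hat K\in\R^{nm\times np}$ is the current gain.
\end{itemize}
The cycle length $\ell$ is $h\ell_0$ plus a constant. For $\theta=(A,B,C)$, let $\mc C=[A^{n-1}B\ \cdots\ B]$, let $\mc O$ be the $n$-step observability matrix, and define
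\[
K(\theta):=-\mc C^\dagger A^{2n+g}\mc O^\dagger .
\]
Since $\mc C$ and $\mc O$ have rank $n$, the map $K$ is continuous on $\Theta$ and invariant under changes of state coordinates. Without disturbances, phase III maps the state $x$ to $\mc C(\hat K-K(\theta))\mc Ox$.

Let $X_k$ be the state at the start of cycle $k$. For a constant plant and $w=v=0$, we obtain
\begin{equation}\label{eq:cycle}
\|X_{k+1}\|\le\mu\,\|\hat K_k-K(\theta)\|\,\|X_k\|,\qquad\mu:=c_0\rho_1^{h\ell_0},
\end{equation}
where $c_0\ge1$ does not depend on $h$.

\subsection{Computing the gain from data}

Without disturbances, $\zeta_k=\Xi(\theta)X_k$, where $\Xi$ is continuous. The matrix $\Xi(\theta)$ is injective, because the window contains $\eta=\mc OX_k$. Let $V_\theta$ be its range, and define the compact convex sets
\[
\mc S:=\{S\in\R^{D\times D}:S=S^\intercal\succeq0,\ \tr S=1\},\qquad
\mc S_\theta:=\{S\in\mc S:\operatorname{range}S\subseteq V_\theta\}.
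\]
The diameter of $\mc S$ is at most one.

\begin{lemma}\label{lem:gain}
There is $c_K\ge\max\{1,\max_\Theta\|K\|\}$ with the following property. For every $\varepsilon\in(0,1]$, there are $\delta\in(0,1]$ and a polynomial map $P$ such that, for all $S\in\mc S$ and $\theta\in\Theta$,
\[
\|P(S)\|\le c_K,\qquad\dist(S,\mc S_\theta)\le\delta\ \Rightarrow\ \|P(S)-K(\theta)\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
\textbf{Step a).} We show that $V_\theta\cap V_{\theta'}\ne\{0\}$ implies $K(\theta)=K(\theta')$. Take a nonzero common window, for which necessarily $\eta\neq0$. The difference of the two plants is a system of order $2n$ whose output vanishes on this window. Multiply its transfer matrix by its characteristic polynomial, and call the result $N(z)=\sum_{j<2n}N_jz^j$. By the Cayley--Hamilton theorem, $\sum_jN_ju_{t+j}=0$ whenever the times $t,\dots,t+2n$ lie in the window.

Each copy of $\eta$ has $2n$ zero inputs on both sides. Hence the product of each column of $N(z)$ with the nonzero Laurent polynomial $\sum_i\eta_iz^{-i}$ vanishes, and $N=0$. The two plants are minimal and have the same transfer matrix, so they differ by a change of coordinates.

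\textbf{Step b).} The projector onto $V_\theta$ is continuous in $\theta$. Therefore the set $\{(S,K(\theta)):\theta\in\Theta,\ S\in\mc S_\theta\}$ is compact. By step a), it is the graph of a function, and this function is continuous. Extend it continuously to $\mc S$ by Tietze's theorem, and let $c_K$ be one plus the maximal norm of the extension. Let $P$ approximate the extension within $\varepsilon/2$ on $\mc S$, and take $\delta$ from uniform continuity.
\end{proof}

The constant $c_K$ does not depend on $h$. Set
\[
\lambda:=2c_K\mu+1,\qquad b:=\lfloor R\ell\rfloor-1 .
\]
As $h\to\infty$, we have $(\log_2\lambda)/b\to(\log_2\rho_1)/R$. We fix $h$ so large that
\begin{equation}\label{eq:margin}
b\ge1,\qquad\log_2\lambda<(1-\alpha)b .
\end{equation}
We then fix $P$ and $\delta$ from Lemma~\ref{lem:gain} with $\varepsilon=1/(4\mu)$. Let $d$ be four plus the number of layers needed to evaluate $P$.

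\subsection{Normalizing without division}

For $\sigma\in[0,1]$, start from $s_0=\sigma$, $F_0=1$, $G_0=0$ and iterate
\begin{equation}\label{eq:logistic}
s_{j+1}=4s_j(1-s_j),\qquad F_{j+1}=F_j(1-s_j),\qquad G_{j+1}=G_j+4^jF_j^2 .
\end{equation}
Each iteration takes one layer.

\begin{lemma}\label{lem:normalizer}
For $j\ge1$, we have $F_j+\sigma G_j=1$, $\ 0\le F_j\le1-\sigma$, and $4^j\sigma F_j\le1$.
\end{lemma}

\begin{proof}
By induction, $s_j\in[0,1]$ and $s_j=4^j\sigma F_j$, which gives the inequalities. Moreover, $F_j-F_{j+1}=4^j\sigma F_j^2=\sigma(G_{j+1}-G_j)$.
\end{proof}

The controller is given in Algorithm~\ref{alg:main}. Its parameters are a range $H\ge1$ and a maximal age $\tau\in\mathbb N\cup\{\infty\}$, which we choose in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Division-free online data-driven control}\label{alg:main}
\begin{algorithmic}[1]
\State Set $S_k=I/D$ for $k<0$.
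\For{$k=0,1,\dots$}
\State Run cycle $k$ with the gain $\hat K_k=P(S_{k-d})$ and record the window $\zeta_k$.
\State Set $Z_k=\zeta_k\zeta_k^\intercal/H^2$, $\ \sigma_k=\tr Z_k$ and $S_{k,-1}=I/D$.
\For{$i=0,\dots,k$}
\State With $j=1+b\min\{k-i,\tau\}$, set $S_{k,i}=F_j(\sigma_i)S_{k,i-1}+G_j(\sigma_i)Z_i$.
\EndFor
\State Set $S_k=S_{k,k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A zero window leaves the matrix in line 6 unchanged. If $0<\|\zeta_i\|\le H$, Lemma~\ref{lem:normalizer} turns line 6 into the convex combination
\begin{equation}\label{eq:convex}
S_{k,i}=F_j(\sigma_i)S_{k,i-1}+\big(1-F_j(\sigma_i)\big)\frac{\zeta_i\zeta_i^\intercal}{\|\zeta_i\|^2}.
\end{equation}
An unfinished normalization therefore only reduces the weight of a window. As long as the windows have norm at most $H$, all these matrices lie in $\mc S$, and $\|\hat K_k\|\le c_K$.

\begin{proposition}\label{prop:schedule}
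Algorithm~\ref{alg:main} can be executed on the even schedule of rate $R$. If $\tau<\infty$, it needs bounded storage and a bounded number of operations per period.
\end{proposition}

\begin{proof}
Let $n_k$ be the number of layers up to the end of cycle $k$, so $n_k-n_i\ge(b+1)(k-i)$. Compute $Z_i$ in layer $n_i+1$ and start~\eqref{eq:logistic} immediately afterwards. The coefficients for $S_{k,i}$ are then ready by layer $n_i+2+b(k-i)\le n_k+2-(k-i)$. By induction on $i$, we can compute $S_{k,i}$ in layer $n_k+3-(k-i)$. Since $n_k-k\to\infty$, each layer receives finitely many products.

Thus $S_k$ is ready by layer $n_k+3$, and $P(S_k)$ before cycle $k+d$ starts. The $g$ idle periods of phase III contain a layer for $\hat K\eta'$. All other inputs are public linear functions of the measurements.

If $\tau<\infty$, each iteration~\eqref{eq:logistic} stops after $1+b\tau$ steps. Also, $S_{k,k-\tau-1}=S_{k-1,k-\tau-1}$ for $k>\tau$, so older windows can be discarded.
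\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{Leveled encryption without refreshing}
Suppose that (C2) is replaced by the requirement that zero measurements produce zero inputs. The threshold is still $R^*$. The lower bound is~\eqref{eq:finite} in Appendix~\ref{app:lower} with $\alpha=0$.

For the upper bound, take $\tau$ finite and start the loop in line 5 at $i=(k-\tau)_+$, from the matrix $I/D$. The proof of (C1) is unchanged, because it only uses that the starting matrix lies in $\mc S$. Each input is now a circuit of bounded size in a bounded number of recent measurements. This version runs indefinitely under a leveled scheme, with no bootstrapping or re-encryption.

\subsection{Precision}
Our lower bounds apply to any design that is certified against all sufficiently small arithmetic errors, since zero error is one admissible case.

Conversely, the finite-window controller above uses finitely many distinct circuits. On bounded measurements, sufficiently small gate errors perturb $B_tu_t$ by at most $1/2$, which can be counted as process noise. By induction on $t$, boundedness persists for $r\le1/2$. Exact regulation and the gain bounds are claimed only in exact arithmetic.

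\section{Conclusions and future work}

For real arithmetic circuits and compact families of minimal plants, we found the critical multiplication rate of adaptive control without division. It is determined by a problem of linear robust control. The same quantity fixes the best small-signal gain exponent, and Bernstein's logarithmic integral governs the large-signal gain. Periodic divisions by the client remove these limitations.

We do not decide the endpoint cases $R=R^*$ and $\alpha=1-R^*/R$. The constants $\Gamma$ and $T_d$ depend on $\Theta$ and $R$ and can be large, and the polynomial $P$ comes from an existence argument. Making these quantities practical is a separate problem. It also remains open whether the global controllers of Theorem~\ref{thm:global} can have a finite rate.

\appendices

\section{Proof of the lower bounds}\label{app:lower}

\subsection{Preliminaries}

\begin{lemma}\label{lem:poly}
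Let $f$ be a real polynomial with $f(0)=0$.
\begin{itemize}
\item[a)] If $\deg f\le N$, $N\ge1$, $\alpha\in[0,1]$ and $|f(s)|\le\Gamma|s|^\alpha$ for $0<|s|\le1$, then $|f'(0)|\le8\Gamma N^{1-\alpha}$.
\item[b)] If $|f(s)|\le\gamma(|s|)$ on $\R$, with $\gamma$ nondecreasing, then
\[
\log|f'(0)|\le\log^+\gamma(2)+\frac8\pi\int_2^\infty\frac{\log^+\gamma(s)}{s^2}\,ds .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Proof of a).} Let $q(s)=f(s)/s$, and let $M=\max_{[-1,1]}|q|$ be attained at $s_0$. Bernstein's inequality $|q'(s)|\le NM/\sqrt{1-s^2}$ gives $|q'|\le2NM$ on $[-1/2,1/2]$. Let $s_1$ be a point closest to $s_0$ with $1/(4N)\le|s_1|\le1$. Then $M/2\le|q(s_1)|\le\Gamma(4N)^{1-\alpha}$, and $|f'(0)|\le M$.

\textbf{Proof of b).} For nonreal $z$, every polynomial satisfies the Poisson inequality~\cite{koosis}
\[
\log|f(z)|\le\frac1\pi\int_\R\frac{|\operatorname{Im}z|}{|s-z|^2}\log^+|f(s)|\,ds .
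\]
Let $|z|=1$. The kernel has total mass one, and it is at most $4/(\pi s^2)$ for $|s|\ge2$. So the claimed bound holds for $\log|f|$ on the unit circle. Cauchy's estimate completes the proof.
\end{proof}

We use two further observations.

\emph{Degree.} Suppose that the state and all stored values are polynomials of degree at most $N$ in some variables at the start of period $t$. The plant is linear and a layer at most doubles the degree. Hence the degrees are at most $2^{R_t}N$ at the start of period $t+1$.

\emph{Linearization.} Let $u_j=\pi_j(y_0,\dots,y_j)$, $j<k$, be polynomials with $\pi_j(0)=0$. Let $x_k(\xi;\theta)$ be the state reached from $x_0=\xi$ with $w=v=0$. The zero trajectory is common to all plants. So the Jacobian of $x_k$ at $\xi=0$ is $\Phi_k(\theta)$ for a single linear law, namely the linear part of $(\pi_j)$. By~\eqref{eq:rho}, there are $\theta\in\Theta$ and unit vectors $\xi,\psi$ such that
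\begin{equation}\label{eq:slope}
f(s):=\psi^\intercal x_k(s\xi;\theta)\quad\text{satisfies}\quad f(0)=0,\quad f'(0)\ge e_k\ge\rho^k .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}a)}

The controller may probe the plant, so~\eqref{eq:slope} does not apply to it directly. We apply it to a limit of the controller at late times. Assume $R<\infty$ and fix $k\ge1$.

\textbf{Step a).} Split time into consecutive intervals of length $k$. Along a sequence of horizons, the average number of layers per interval is at most $Rk+o(1)$. So a fraction of at least $1/(Rk+1)-o(1)$ of the intervals contain at most $Rk+1$ layers. The intervals in which the client helps have density zero. Hence infinitely many intervals $[T,T+k)$ contain at most $Rk+1$ layers and no help. We restrict $T$ to these intervals and set $N=2^{Rk+1}$.

\textbf{Step b).} Fix $\theta^0\in\Theta$ and consider its run with $r=0$. By (C2), its signals $\bar x_t,\bar u_t,\bar y_t$ tend to zero. Freeze the values stored at the start of period $T$ in this run. The next inputs are polynomials of degree at most $N$ in the next measurements:
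\[
u_{T+j}=\pi^T_j(y_T,\dots,y_{T+j}),\qquad j<k .
\]
We claim that along a subsequence each $\pi_j^T$ converges coefficientwise to a polynomial $\pi_j$ with $\pi_j(0)=0$.

Suppose that this holds for the indices below $j$. Prescribe any measurements $(y_T,\dots,y_{T+j})$ in a sufficiently small fixed ball around zero. For large $T$, the resulting inputs $u_T,\dots,u_{T+j-1}$ are small. So are the states that they produce in $\theta^0$ from $\bar x_T$. The prescribed measurements are therefore realized by measurement noise of norm at most one.

By (C1), $\|\pi^T_j\|\le\Gamma$ on this ball. The degrees are bounded, so a further subsequence converges. Finally, $\pi_j(0)=\lim\bar u_{T+j}=0$, which proves the claim.

\textbf{Step c).} Let $\theta\in\Theta$ and $\|\xi\|\le1$. Modify the run by setting $w_{T-1}=\xi$ and changing the plant to $\theta$ at time $T$. This run is covered by (C1). Thus $x_{T+k}$ is a polynomial in $\xi$, of degree at most $N$, bounded by $\Gamma$ on the unit ball.

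Since $x_T=\bar x_T+\xi\to\xi$, these polynomials converge pointwise to the state $x_k(\xi;\theta)$ of the limit controller $(\pi_j)$. The limit inherits both bounds. By~\eqref{eq:slope} and Lemma~\ref{lem:poly}a) with $\alpha=0$,
\[
\rho^k\le16\,\Gamma\,2^{Rk}.
\]
This holds for every $k$, so $R\ge\log_2\rho$.\hfill$\qedsymbol$

\subsection{Proof of Theorems~\ref{thm:holder}a) and~\ref{thm:global}a)}

In both cases, the run with $r=0$ has zero peak. So the controller's polynomials vanish at zero, and~\eqref{eq:slope} applies from time zero. For Theorem~\ref{thm:holder}a), Lemma~\ref{lem:poly}a) gives
\begin{equation}\label{eq:finite}
\rho^k\le8\,\Gamma\,2^{(1-\alpha)\sum_{t<k}R_t}\qquad\text{for all }k,
\end{equation}
and hence $R^*\le(1-\alpha)R$.

For Theorem~\ref{thm:global}a), we have $|f(s)|\le\Gamma\gamma(|s|)$ on $\R$. If the first condition in~\eqref{eq:bernstein} fails, then $f'(0)\le\Gamma\liminf_{r\to0^+}\gamma(r)/r<\infty$. If the second fails, Lemma~\ref{lem:poly}b) bounds $f'(0)$. Both bounds are independent of $k$, which contradicts $f'(0)\ge\rho^k\to\infty$.\hfill$\qedsymbol$

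\section{Analysis of Algorithm~\ref{alg:main}}\label{app:upper}

\subsection{Estimates for one cycle}

For a fixed gain, a cycle is a linear map of $X_k$ and the disturbances. Its coefficients are uniformly bounded over $\|\hat K_k\|\le c_K$ and over all plant sequences in $\Theta$. Choose $c_1\ge1$ such that the disturbances contribute at most $c_1r/4$ to $\|X_{k+1}\|$, and define
\[
\nu_k:=\max\{\|X_k\|,c_1r\}.
\]

\begin{lemma}\label{lem:cycle}
There are $c_2\ge1$ and $c_3\ge2c_1$, independent of $H$ and $\tau$, such that every cycle with $\|\hat K_k\|\le c_K$ has the following properties.
\begin{itemize}
\item[a)] The numbers $\nu_{k+1}$, $\|\zeta_k\|$ and all $\|x_t\|,\|u_t\|$ in the cycle are at most $c_2\nu_k$.
\item[b)] If the plant equals $\theta$ throughout the cycle, then $\nu_{k+1}\le\lambda\nu_k$. If also $\|\hat K_k-K(\theta)\|\le1/(4\mu)$, then $\nu_{k+1}\le\max\{\nu_k/2,c_1r\}$.
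\item[c)] If the plant equals $\theta$ throughout the cycle, $\nu_k>0$ and $\nu_k\ge c_3r$, then
\[
\|\zeta_k\|\ge\nu_k/c_3,\qquad\dist\big(\zeta_k\zeta_k^\intercal/\|\zeta_k\|^2,\mc S_\theta\big)\le\delta/2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part a) follows from the bound on the coefficients. Part b) follows from~\eqref{eq:cycle}, which gives $\|X_{k+1}\|\le(\mu\|\hat K_k-K(\theta)\|+1/4)\nu_k$.

In c), we have $\nu_k=\|X_k\|$. By compactness, there is $c$ such that $\|\Xi(\theta)X_k\|\ge\nu_k/c$ and $\|\zeta_k-\Xi(\theta)X_k\|\le cr$. Thus $\zeta_k$ differs from a nonzero vector of $V_\theta$ by a relative error of at most $c^2/c_3$. It suffices to take $c_3$ large.
\end{proof}

Set $c_4:=c_3\sqrt{2/\delta}$ and $c_5:=c_4\lambda^{d+1}$. The next lemma gives one bound for each age $a$.

\begin{lemma}\label{lem:stretch}
Let $a$ be an integer with $0\le a\le\tau$. Suppose that the plant is constant during cycles $k_0,\dots,k-1$, and that $\|\zeta_i\|\le H$ for all $i<k$. Then
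\begin{equation}\label{eq:stretch}
\nu_k\le\max\Big\{\lambda^{a+d}\,2^{-(k-k_0-a-d)_+}\nu_{k_0},\ \ c_5\lambda^aE\Big\},\qquad E:=\max\{r,H2^{-ba}\}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\le k_0+a+d$, use Lemma~\ref{lem:cycle}b). It remains to show that $\nu_{l+1}\le\max\{\nu_l/2,c_5\lambda^aE\}$ for $k_0+a+d\le l<k$. If $\nu_l<c_4\lambda^{a+d}E$, this follows from $\nu_{l+1}\le\lambda\nu_l$.

Otherwise, the same growth bound gives $\nu_i\ge c_4E$ for $i_0\le i\le l$, where $i_0:=l-d-a$. So Lemma~\ref{lem:cycle}c) applies to all these windows. In particular, $\sigma_{i_0}\ge(c_4/c_3)^24^{-ba}$, and Lemma~\ref{lem:normalizer} gives $F_{1+ba}(\sigma_{i_0})\le\delta/2$.

By~\eqref{eq:convex}, $S_{l-d}$ is a convex combination of an element of $\mc S$, with weight at most $\delta/2$, and of matrices within $\delta/2$ of $\mc S_\theta$. Since $\mc S_\theta$ is convex, $\dist(S_{l-d},\mc S_\theta)\le\delta$. Lemmas~\ref{lem:gain} and~\ref{lem:cycle}b), together with $\nu_l\ge2c_1r$, give $\nu_{l+1}\le\nu_l/2$.
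\end{proof}

\subsection{Proof of Theorems~\ref{thm:rate}b) and~\ref{thm:holder}b)}

We use two ages. The shorter one keeps the signals in range after a plant change. The longer one restores enough margin before the next change.

By~\eqref{eq:margin}, $q:=\lambda2^{-b}<1$. Choose an integer $a_1\ge1$, and then an integer $a_2\ge a_1$, such that
\begin{equation}\label{eq:ages}
c_2c_5q^{a_1}\le1,\qquad c_2^2c_5\lambda^{a_1+d}q^{a_2}\le1 .
\end{equation}
Set $H:=2^{ba_2}$. Take $\tau=a_2$ for Theorem~\ref{thm:rate} and $\tau=\infty$ for Theorem~\ref{thm:holder}. The claims on rate and storage follow from Proposition~\ref{prop:schedule}.

\textbf{Step a): boundedness.} Let $r\le1$. For $a\le a_2$, the second term in~\eqref{eq:stretch} equals $c_5Hq^a$. Define
\[
\underline\nu:=c_5Hq^{a_2}=c_5\lambda^{a_2},\qquad k_1:=a_2+d+\lceil\log_2(c_2\lambda^{a_2+d})\rceil,\qquad T_d:=(k_1+2)\ell .
\]
Divide the cycles into stretches, each ending with the first cycle in which the plant changes. The last stretch may be infinite. We show that every stretch starts with $\nu_{k_0}\le c_2\underline\nu$. This is true for the first one, since $\nu_0\le c_1$.

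In such a stretch,~\eqref{eq:stretch} with $a=a_1$ and~\eqref{eq:ages} give $\nu_k\le H/c_2$. Then $\|\zeta_k\|\le H$ by Lemma~\ref{lem:cycle}a). By induction on $k$, the hypothesis of Lemma~\ref{lem:stretch} is maintained throughout the stretch.

Now let $k$ be the last cycle of the stretch, and use~\eqref{eq:stretch} with $a=a_2$. In the first stretch, the first term is at most $\lambda^{a_2+d}c_1\le\underline\nu$. In a later stretch, the dwell time gives $k-k_0\ge k_1$, so this term is again at most $\underline\nu$. Hence $\nu_k\le\underline\nu$, and the next stretch starts with $\nu_{k+1}\le c_2\underline\nu$. By Lemma~\ref{lem:cycle}a), (C1) holds with $\Gamma=H$.

\textbf{Step b): regulation.} Let the plant be constant, $w=v=0$ and $\|x_0\|\le1$. All windows lie in $V_\theta$. By~\eqref{eq:convex} and Lemma~\ref{lem:normalizer},
\[
\dist(S_k,\mc S_\theta)\le\prod_{i\le k}(1-\sigma_i).
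\]
If $\sum_i\sigma_i=\infty$, the product tends to zero, and~\eqref{eq:cycle} eventually gives $\|X_{k+1}\|\le\|X_k\|/4$. Otherwise, $\zeta_k\to0$, and $X_k\to0$ because $\Xi(\theta)$ is injective. The signals in cycle $k$ are $O(\|X_k\|)$, so (C2) holds in both cases.

\textbf{Step c): gain exponent.} Let $\tau=\infty$ and let the plant be constant. If $r=0$, all signals vanish. If $0<r\le1$, take $a=\lceil\log_2(H/r)/b\rceil$, so that $E=r$. Since $\nu_0=c_1r$,~\eqref{eq:stretch} and~\eqref{eq:margin} give
\[
\mathrm{peak}\le c_2c_5\lambda^ar\le c_2c_5\lambda\,(H/r)^{1-\alpha}\,r=c_2c_5\lambda H^{1-\alpha}r^\alpha .
\]
This completes the proof.\hfill$\qedsymbol$

\subsection{Proof of Proposition~\ref{prop:division}}

Use the same cycle with any $\rho_1>\max\{1,\rho\}$ and any $h$ large enough that $b\ge1$. Lemmas~\ref{lem:gain} and~\ref{lem:cycle} do not use the second inequality in~\eqref{eq:margin}. Take $H=1$ and replace lines 5--8 of Algorithm~\ref{alg:main} by
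\[
S_k=\sigma_k^\dagger Z_k+(1-\sigma_k^\dagger\sigma_k)I/D .
\]
This takes one division and one layer, and $S_k\in\mc S$ for windows of any size.

If $r=0$, all signals vanish. If $r>0$, the proof of Lemma~\ref{lem:stretch} applies with $a=0$ and $E=r$, without the range condition. Step a), with $a_2=0$ and $\underline\nu=c_5r$, then shows that every stretch starts with $\nu_{k_0}\le c_2c_5r$. Hence $\mathrm{peak}\le c_2^2c_5\lambda^dr$.

For (C2), either some $X_k$ is zero and the loop stays at rest, or $S_k\in\mc S_\theta$ for all $k\ge0$. In the second case, every cycle $k\ge d$ contracts by~\eqref{eq:cycle}.\hfill$\qedsymbol$

\section{Proof of Theorem~\ref{thm:global}b)}\label{app:global}

We use the following classical result of Izumi--Kawata and Carleson; see~\cite{carleson} and~\cite[Ch.~VI]{koosis}. Let $W:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\log W(e^x)$ convex and $\int_1^\infty s^{-2}\log W(s)\,ds=\infty$. Then, for every compactly supported continuous $f$ and every $\varepsilon>0$, there is a polynomial $\phi$ with $|f(s)-\phi(s)|\le\varepsilon W(|s|)$ on $\R$.

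Take $W(r):=\gamma(\max\{r,r_0\})$ with $r_0\ge1$ large. Every power $W^\beta$, $\beta>0$, satisfies these hypotheses. It also grows faster than every polynomial, since otherwise the convex function $\log W(e^x)$ would have bounded slope and the integral would converge. Together with~\eqref{eq:bernstein}, this gives $\inf_{r>0}\gamma(r)/r>0$.

An approximating polynomial may produce very large inputs, which later polynomials then see in their data. The next lemma controls this effect by measuring errors against the disturbance size, rather than the size of the data. Its product argument follows the one used for multidimensional moment problems~\cite{petersen}.

\begin{lemma}\label{lem:density}
Fix a polynomial controller over a finite horizon, and let $Y=(Y_1,\dots,Y_J)$ list the first $J$ scalar measurements in time order. For every bounded continuous $f:\R^J\to\R$ and all $\beta,\varepsilon>0$, there is a polynomial $Q$ such that $|f(Y)-Q(Y)|\le\varepsilon W(r)^\beta$ in every run with a constant plant and finite $r$.
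\end{lemma}

\begin{proof}
Two bounds follow from~\eqref{eq:plant} and the compactness of $\Theta$. First, $\|Y\|$ is bounded by a polynomial in $r$. Second, if $Y':=(Y_1,\dots,Y_{J-1})$ is confined to a bounded set, then so are the inputs that affect $Y_J$. In that case, $|Y_J|\le c\max\{1,r\}$ for some $c$.

We argue by induction on $J$, the case $J=0$ being trivial. By the first bound and $W(r)\to\infty$, we may cut $f$ off outside a large ball. By the Stone--Weierstrass theorem and $W\ge W(0)>0$, it then suffices to treat $f=f_1(Y')f_2(Y_J)$, with compactly supported continuous factors and $|f_1|\le1$.

Take $c$ from the second bound for the support of $f_1$. Choose a polynomial $\phi$ with $|f_2(s)-\phi(s)|\le\frac\varepsilon2W(|s|/c)^\beta$ on $\R$. Since $W$ is constant on $[0,1]$, every run satisfies
\[
|f_1(Y')|\,|f_2(Y_J)-\phi(Y_J)|\le\tfrac\varepsilon2W(r)^\beta .
\]
By the first bound, $|\phi(Y_J)|\le c'W(r)^{\beta/2}$ for some $c'>0$. By induction, there is a polynomial $Q_1$ with $|f_1(Y')-Q_1(Y')|\le\frac{\varepsilon}{2c'}W(r)^{\beta/2}$. Take $Q=Q_1\phi$.
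\end{proof}

\textbf{Step a): a continuous controller.} Use the cycle of Section~\ref{sec:design} for any $R>R^*$. By~\eqref{eq:bernstein}, there are $r_k\in(0,1]$ with $\gamma(r)\ge\lambda^kr$ on $[0,r_k]$. With $\epsilon_k:=\gamma(r_k)>0$, we have
\begin{equation}\label{eq:small}
\min\{\lambda^kr,\epsilon_k\}\le\gamma(r)\quad\text{for all }r\ge0,\qquad\epsilon_k\le\gamma(1).
\end{equation}
Use the gain $P(I/D)$ for $k<d$, and for $k\ge d$ use
\[
\bar K_k:=P\!\left(\frac{\zeta_{k-d}\zeta_{k-d}^\intercal+\epsilon_k^2I/D}{\|\zeta_{k-d}\|^2+\epsilon_k^2}\right).
\]
This is a bounded continuous function of past measurements.

Consider a constant plant and disturbances of size $r'$, and define $\nu_k$ with $r'$ in place of $r$. Lemma~\ref{lem:cycle}b) gives $\nu_k\le c_1\lambda^kr'$. Suppose that $k\ge d$ and $\nu_k\ge c_4\lambda^d\max\{r',\epsilon_k\}$. Then Lemma~\ref{lem:cycle}c) applies to cycle $k-d$, and the weight of $I/D$ above is at most $\delta/2$. As in Lemma~\ref{lem:stretch}, $\nu_{k+1}\le\nu_k/2$. In all other cycles, $\nu_{k+1}\le\lambda\nu_k$. Combining these facts gives
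\begin{equation}\label{eq:continuous}
\mathrm{peak}\le c_2c_5\max\Big\{r',\ \sup_k\min\{\lambda^kr',\epsilon_k\}\Big\}.
\end{equation}

\textbf{Step b): polynomial gains.} Replace the gains $\bar K_k$ by polynomials $\hat K_k$, in the order $k=d,d+1,\dots$. Once the earlier gains are fixed, the vector $\eta'_k$ of phase III is a polynomial in the disturbances that vanishes at zero. Hence $\|\eta_k'\|\le cr(1+r)^N$, with $c$ and $N$ depending on $k$. Apply Lemma~\ref{lem:density} to the entries of $\bar K_k$, with $\beta=1/2$ and $\varepsilon$ small enough. We obtain
\[
\|(\hat K_k-\bar K_k)\eta_k'\|\le\begin{cases}r,&r\le1,\\ \gamma(r),&r>1.\end{cases}
\]
With enough layers in each period, the result is a division-free controller.

\textbf{Step c): the closed loop.} A run of this controller has the same states and measurements as a run of the continuous controller in which the input errors, multiplied by $B$, are added to $w$. For a constant $c\ge1$ independent of $k$, the latter run has disturbance size $r'\le cr$ if $r\le1$, and $r'\le c\gamma(r)$ if $r>1$. In both cases,~\eqref{eq:small} and~\eqref{eq:continuous} bound its peak by a constant times $\gamma(r)$. The input errors obey a bound of the same form, so the division-free controller attains $\gamma$.\hfill$\qedsymbol$

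\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\textbf{Proof of a).} By induction, $\Phi_k$ is a monic polynomial of degree $k$ in $A$. Every real monic polynomial occurs: apply zero inputs until the last period, and then use a combination of $x_0,Ax_0,\dots,A^{k-1}x_0$. Thus $\rho$ is the Chebyshev constant of the set, which equals its logarithmic capacity~\cite[Sec.~5.5]{ransford}.

\textbf{Proof of b).} Here $\Phi_k$ is a polynomial in $B$ of degree at most $k$, with value $A^k$ at $B=0$. Every such polynomial occurs: apply $u_t=x_t$ until the last period, so that $x_t=(A+B)^tx_0$, and then combine these states. The extremal property of the Chebyshev polynomial $T_k$ gives $e_k=|A|^k/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$. Taking $k$th roots proves the formula.

\textbf{Proof of c).} The law $u_t=-A_0x_t$ gives $e_k\le\omega^k$. Conversely, let $A-A_0$ be $\omega$ times the rotation by an angle $\varphi$ on the first two coordinates, and zero on the others. For any linear law, $\Phi_k$ is a trigonometric polynomial of degree at most $k$ in $\varphi$. Its coefficient of $e^{\mathrm ik\varphi}$ comes only from $(A-A_0)^k$ and has norm $\omega^k$. A Fourier coefficient is at most the maximal norm of the function, so $e_k\ge\omega^k$.\hfill$\qedsymbol$

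\end{document}
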